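# Exact Limits of the Numerical Approximation Method for Mean Square Stability With Decaying Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Chen and Li analyze a continuous-time decentralized estimator by passing from an Euler-type recursion to the equation $dx=A(t)x\,dt+D(t)\,dw$ with random coefficients. Their passage uses a persistence of excitation condition. We determine exactly when it is valid without one. Let $A$ be independent of $(D,w)$, let $D$ have a square integrable bound, and let $\|A(t)\|\le a(t)$ with $a$ nonincreasing and square integrable. Put $S(t)=\int_0^ta$, and consider dimensions at least three and steps below $1/a(0)$. Mean square asymptotic stability of the equation and of the recursion are equivalent for all such coefficients if and only if $\int a^3e^{4S}<\infty$. Stability of the recursion at every step implies stability of the equation for all such coefficients if and only if $ae^{2S}$ is bounded. For deterministic $A$, both criteria become $\int a^3e^{2S}<\infty$. For the estimator itself, on a balanced digraph with bounded coefficients and a square integrable consensus gain, the equivalence holds at all small steps without any excitation condition.

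**Index Terms.** Mean square stability, numerical approximation, random time-varying coefficient, decentralized online estimation, sharp threshold.

## I. Introduction

In continuous-time decentralized estimation, the stacked error of the nodes obeys a linear stochastic differential equation (SDE). The measurement matrices make its drift random, the links add noise, and both terms decay with the algorithm gains. Such equations are often studied through a discretization. One then needs to know whether the discretization and the equation have the same long-time behavior.

Several results of this kind are available. Higham, Mao and Stuart [2] related the exponential mean square stability of a globally Lipschitz SDE, in both directions, to that of a numerical method with a small step. Mao [3] developed the approach for small moments and almost sure stability. For non-autonomous equations, Foondun, Liu and Mao [4] gave conditions under which Euler-type methods reproduce polynomial decay, and Hue, Tang and Thuan [5] estimated the Lyapunov exponents of Milstein schemes. Steyer and Van Vleck [6] developed a spectral stability theory for one-step methods for ordinary differential equations. These transfer results use uniform decay estimates, spectral information or explicit dissipation conditions.

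Fu, Chen and Li [1] brought the approach to random decaying coefficients. They introduced a discrete-time numerical approximate solution (DTNAS) and a continuous-time interpolation of it. By their Lemma 2, the stabilities of these two objects are equivalent under independence and square integrable bounds on the coefficients. Their final step, from the approximation to the true solution, also uses a stochastic persistence of excitation condition. If that condition could be removed from the final step, every stability theorem for the recursion would give one for the SDE.

There is a classical reason for caution. Perron [7] showed that nonuniform stability can be destroyed by small perturbations, and Zhu, Chen and He [8] gave a mean square example. Grobman's theorem, Millionshchikov's rotation method and Izobov's sigma-exponents describe the effect of arbitrary decaying perturbations on Lyapunov exponents; see [9]. Treating the discretization error in that spirit gives the sufficient condition $\int a^2e^{2S}<\infty$, where $a$ bounds the drift and $S=\int a$. However, the discretization error is generated by the drift itself and changes with the step, so it is not an arbitrary perturbation. That condition turns out not to be necessary.

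We find the exact conditions for every nonincreasing square integrable bound $a$, for steps below $1/a(0)$, under the independence assumption of [1]. The contributions are the following.

- For random drifts in dimension at least two, stability transfers in either direction if and only if $\int a^3e^{4S}<\infty$. When the integral diverges, some stable equation has an unstable DTNAS at every step. Moreover, at any given step, a stable and an unstable equation can have the same DTNAS.
- In dimension at least three, stability of the DTNAS at every step certifies the equation if and only if $ae^{2S}$ is bounded. Thus at $a(t)=1/(2(1+t))$ no single step is a valid test, but all steps together are.
- For deterministic drifts in dimension at least three, all these criteria become $\int a^3e^{2S}<\infty$. In particular, some unstable equation with $\|A(t)\|\le1/(1+t)$ has a stable DTNAS at every step.
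- For the estimator of [1] on a balanced digraph, with bounded coefficients and a square integrable consensus gain, the equivalence holds at small steps without excitation.

Three ideas are borrowed. Amplifying a small deflection is the mechanism of Perron and Millionshchikov. Producing a commutator by fast oscillation goes back at least to Kurzweil and Jarník [10]. Excluding resonances for almost every frequency by Fourier analysis is familiar from Kiselev's work on Schrödinger operators [11].

Section II formulates the problem. Section III gives the three criteria, Section IV treats the estimator, and Section V evaluates the criteria on an example. Section VI concludes.

*Symbols and notations.* $|\cdot|$: Euclidean norm; $\|\cdot\|$: induced matrix norm; $\mathbf e_i$: $i$th coordinate vector; $\{\tau\}$: fractional part of $\tau$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the dimension and on the functions $a,d$ below.

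## II. Problem Formulations

On a filtered probability space satisfying the usual conditions, consider

$$dx(t)=A(t)x(t)\,dt+D(t)\,dw(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

where $w$ is a standard Wiener process and $A,D$ are progressively measurable. For a step $\Delta>0$, put $t_k=k\Delta$ and write $\int_k$ for $\int_{t_k}^{t_{k+1}}$. The DTNAS of [1] is

$$X_{k+1}=(I+\widetilde A_k)X_k+\int_kD\,dw,\qquad \widetilde A_k=\int_kA(t)\,dt.\tag{2}$$

**Definition 1.** Equation (1), or recursion (2), is *stable* if its solution tends to zero in mean square for every square integrable $\mathcal F(0)$-measurable initial value.

Fix a positive nonincreasing function $a$ with $\int_0^\infty a^2<\infty$, and let $S(t)=\int_0^ta$.

**Assumption 1.** The process $A$ is independent of $(D,w)$. Almost surely, $\|A(t)\|\le a(t)$ and $\|D(t)\|\le d(t)$ for all $t$, where $d$ is some deterministic square integrable function.

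Let $\mathcal R(a)$ be the class of equations satisfying Assumption 1, and let $\mathcal D(a)$ be the subclass with deterministic $A$. Our counterexamples have $D=0$, so they also satisfy Assumption 1 of [1].

Outside Section IV, a *step* means a number $\Delta\in(0,1/a(0))$. This keeps $I+\widetilde A_k$ invertible. We ask which of the following properties each class has.

- **(P1)** Every stable equation has a stable DTNAS at every step.
- **(P2)** Every stable equation has a stable DTNAS at some step.
- **(P3)** Every equation whose DTNAS is stable at some step is stable.
- **(P4)** Every equation whose DTNAS is stable at every step is stable.

Clearly (P1) implies (P2), and (P3) implies (P4).

By rescaling time, we assume in the proofs that $a(0)=1$. Put $S_k=S(t_k)$ and $s_k=S_{k+1}-S_k$. Then $s_k$ is nonincreasing and $s_k\le\Delta a(t_k)<1$. Hölder's inequality gives

$$\sum_ks_k^2\le\int_0^\infty a^2,\qquad \sum_ks_k^3e^{pS_k}\le\int_0^\infty a^3e^{pS}\quad(p>0).\tag{3}$$

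Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$, and let $\Lambda=\Phi^{-1}$. Let $\Psi_k=(I+\widetilde A_{k-1})\cdots(I+\widetilde A_0)$. Denote by $y(t)$ and $Y_k$ the solutions of (1) and (2) starting from zero. A subscript $k$ on $\Phi$, $\Lambda$ or $y$ denotes the value at $t_k$.

Taking the initial values $0$ and $\zeta\mathbf e_i$ shows that (1) and (2) are stable if and only if, respectively,

$$\mathbb E\big[\zeta^2\|\Phi(t)\|^2+|y(t)|^2\big]\to0,\qquad \mathbb E\big[\zeta^2\|\Psi_k\|^2+|Y_k|^2\big]\to0\tag{4}$$

for every square integrable $\mathcal F(0)$-measurable scalar $\zeta$.

The process $\int D\,dw$ is independent of $A$. We may therefore estimate $y$ and $Y$ with the path of $A$ held fixed, and we write $|\xi|_A=(\mathbb E[|\xi|^2\mid A])^{1/2}$. Gronwall's inequality and the Itô isometry give

$$\|\Phi(t)\|,\ \|\Lambda(t)\|\le e^{S(t)},\qquad |y(t)|_A\le Ce^{S(t)},\qquad |\Lambda(t)y(t)|_A^2\le n\int_0^te^{2S}d^2 .\tag{5}$$

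If $\Xi$ is $y$ or a column of $\Phi$, they also give

$$|\Xi(t)-\Xi(t_k)|_A\le2s_k|\Xi(t_k)|_A+C\Big(\int_{t_k}^td^2\Big)^{1/2},\qquad t_k\le t\le t_{k+1}.\tag{6}$$

In particular, the first limit in (4) need only be checked on the grid.

## III. Transfer of the Asymptotic Stabilities

The answers are expressed by three conditions.

**Condition 1.** $\int_0^\infty a^3e^{4S}\,dt<\infty$.

**Condition 2.** $\sup_ta(t)e^{2S(t)}<\infty$.

**Condition 3.** $\int_0^\infty a^3e^{2S}\,dt<\infty$.

Since $a$ is nonincreasing and $a\le1$,

$$a(t)^2e^{pS(t)}\le1+p\int_0^ta^3e^{pS}\qquad(p>0).\tag{7}$$

Hence Condition 1 implies Condition 2. Condition 2 implies Condition 3 because $\int a^2<\infty$, and Condition 3 makes $ae^S$ bounded by (7). If any of the conditions fails, then $S(\infty)=\infty$.

We prepare the theorems in four steps. Lemmas 1–6 are proved in Appendix A.

**(I)** A solution can grow at nearly the maximal rate $a$ only if $A$ acts on it almost as a scalar. The first lemma quantifies this. Put $U=\Lambda(A+aI)$.

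**Lemma 1.** Under Assumption 1, if $\Xi$ is $y$ or a column of $\Phi$, then
$$\int_0^\infty\frac{e^{-2S}}a\|U\|^2\,dt\le n,\qquad \int_0^\infty\frac{e^{-2S}}a\,|(A-aI)\Xi|_A^2\,dt\le C.$$

**(II)** We compare (1) and (2) through
$$Z_k=\Lambda_k\Psi_k,\qquad W_k=\Lambda_k(Y_k-y_k).$$
We have $|\ln\det(I+\widetilde A_k)-\operatorname{tr}\widetilde A_k|\le ns_k^2/(1-\Delta)$, so $\det Z_k\ge e^{-C/(1-\Delta)}$. Therefore a bound $\|Z_k\|+|W_k|_A\le L$ implies

$$\|\Psi_k\|\le L\|\Phi_k\|,\qquad \|\Phi_k\|\le e^{C/(1-\Delta)}L^{n-1}\|\Psi_k\|,\qquad |Y_k-y_k|_A\le L\|\Phi_k\|.\tag{8}$$

**Lemma 2.** Let Assumption 1 and Condition 3 hold, and put
$$m_k=\min\{\|\Phi_k\|+|y_k|_A,\ \|\Psi_k\|+|Y_k|_A\}.$$
If $\sum_ks_k^3e^{2S_k}m_k^2\le M$, then $\sup_k(\|Z_k\|+|W_k|_A)$ is bounded by a constant depending only on $M,n,a,d$.

**Lemma 3.** Let Assumption 1 and Condition 2 hold. For almost every path of $A$ there is a measurable function $\Gamma\ge0$ of the step such that
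$$\int_0^1\Gamma(\Delta)\,d\Delta\le C,\qquad \sup_k(\|Z_k\|+|W_k|_A)\le Ce^{2\Gamma(\Delta)}.$$

**(III)** We next construct drifts on which the two propagators disagree. A *block* is a deterministic drift with $\|A\|\le a$ and compact support in $[1,\infty)$. Its propagators are eventually constant, with values $\Phi_\infty$ and $\Psi_\infty$.

Let $(\Pi,\Pi')$ be either $(\Phi,\Psi)$ or $(\Psi,\Phi)$. A block *favors $\Pi$ with ratio $L$* on a nonempty set $\mathcal E$ of steps if there is one unit vector $v$ such that
$$|v^\top\Pi'_\infty|\ge L\,|v^\top\Pi_\infty|\qquad\text{for all }\Delta\in\mathcal E.$$

**Lemma 4.** Let $n=2$, and let Condition 1 fail. For every step $\Delta$ and every $L\ge1$:

(i) some block favors $\Psi$ with ratio $L$ on $\{\Delta\}$, with $v=\mathbf e_2$ and with all $\widetilde A_k$ diagonal;

(ii) some block favors $\Phi$ with ratio $L$ on a neighborhood of $\Delta$.

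**Lemma 5.** Let $n=3$, and let Condition 2 fail. For all $T,L\ge1$, all $\delta\in(0,1)$ and either choice of $\Pi$, some block supported in $[T,\infty)$ favors $\Pi$ with ratio $L$ on $[\delta,1)$. If Condition 3 fails, the block can be chosen so that $\|\Phi(t)\|\le3$ and $\|\Psi_k\|\le3$ at all times and steps.

**(IV)** Two further kinds of phase turn this disagreement into instability. Each runs over an interval on which $S$ increases by $\ln\Theta$, where $\Theta\ge1$.

- *Stretching by $\Theta$* uses $A=a\,vv^\top$. It multiplies each propagator on the left by a matrix $I+(\Theta'-1)vv^\top$. Here $\Theta'=\Theta$ for $\Phi$, while $\max\{1,\Theta/C\}\le\Theta'\le\Theta$ for $\Psi$ by (3).
- *Shrinking by $\Theta$* uses $A=-aI$. It multiplies each propagator by a scalar in $(0,1/\Theta]$.

We follow every block and every phase by a pause of length one on which $A=0$. Thus no grid interval meets two of them, and every pause contains a grid point.

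Suppose that a block favors $\Pi$ with ratio $L$ on $\mathcal E$, and that $\|\Pi\|\le M$ throughout the block. Put $\varepsilon=\sup_{\mathcal E}|v^\top\Pi_\infty|\in(0,M]$, and stretch by $\Theta$ after the block. For $\Delta\in\mathcal E$,

$$\|\Pi\|\le M+\Theta\varepsilon\ \text{ throughout},\qquad \|\Pi'\|\ge L\Theta\varepsilon/C\ \text{ after the stretch}.\tag{9}$$

**Lemma 6.** Let $S(\infty)=\infty$. Suppose that blocks $A_j$, $j\ge1$, favor $\Pi$ on sets $\mathcal E_j$ with ratios $1\le L_j\to\infty$. Then there is an equation in $\mathcal R(a)$, with $D=0$ and trivial $\mathcal F(0)$, for which
$$\mathbb E\|\Pi\|^2\to0,\qquad \limsup\mathbb E\|\Pi'\|^2=\infty$$
as time tends to infinity. If $\Pi=\Psi$, the first assertion holds at each step lying in all but finitely many $\mathcal E_j$. If $\Pi'=\Psi$, the second holds at each step lying in infinitely many $\mathcal E_j$.

Counterexamples extend to higher dimensions by taking the direct sum with $-aI$. We can now prove the main results.

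**Theorem 1.** Let $n\ge2$. For the class $\mathcal R(a)$, each of (P1), (P2) and (P3) is equivalent to Condition 1. If Condition 1 fails, the counterexample to (P3) can be chosen for any prescribed step.

*Proof.* Suppose that Condition 1 holds. By (5), $m_k\le Ce^{S_k}$. By (3), Lemma 2 then applies with a nonrandom $M$. So (8) holds with a nonrandom $L$, and the two criteria in (4) are equivalent at every step. This proves (P1)–(P3).

Suppose that Condition 1 fails. For a prescribed $\Delta$, apply Lemma 6 to the blocks of Lemma 4(i), with $\Pi=\Psi$, $\mathcal E_j=\{\Delta\}$ and $L_j=j$. The DTNAS is stable at $\Delta$ and the equation is unstable. Thus (P3) fails.

For each integer $L\ge2$, Lemma 4(ii) and compactness give finitely many blocks that favor $\Phi$ with ratio $L$ on sets covering $[1/L,1-1/L]$. List all these blocks in order of $L$. Their ratios tend to infinity, and every step is covered infinitely often. Lemma 6 gives a stable equation whose DTNAS is unstable at every step. Thus (P2) and (P1) fail. ∎

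**Theorem 2.** Let $n\ge3$. The class $\mathcal R(a)$ has (P4) if and only if Condition 2 holds. Under Condition 2, stability of the DTNAS on a set of steps of positive Lebesgue measure already implies stability of (1).

*Proof.* If Condition 2 fails, apply Lemmas 5 and 6 with $\Pi=\Psi$, $L_j=j$ and $\mathcal E_j=[1/(j+1),1)$. The resulting equation violates (P4).

Suppose that Condition 2 holds and that the DTNAS is stable on a set of positive measure. Fix $\zeta$ as in (4). The functions
$$q_k(\Delta)=\mathbb E\big[(1+\zeta^2)\|\Psi_k\|^2+|Y_k|^2\big]$$
are measurable in $\Delta$. By Egorov's theorem, they tend to zero uniformly on a set $\mathcal E$ of positive measure with $\sup\mathcal E<1$.

For almost every path of $A$, Lemma 3 and Markov's inequality give $\Gamma\le2C/|\mathcal E|$ on at least half of $\mathcal E$. On that part, (6) and (8) give, for $t\ge1$ and $k=\lfloor t/\Delta\rfloor$,
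$$\|\Phi(t)\|^2\le C'\|\Psi_k\|^2,\qquad |y(t)|_A^2\le C'\Big(\|\Psi_k\|^2+|Y_k|_A^2+\int_{t-1}^td^2\Big).$$
The constant $C'$ depends on $\mathcal E$ but not on the path. The left sides do not depend on $\Delta$. Integrate over that part of $\mathcal E$, enlarge the domain to $\mathcal E$, multiply the first inequality by $\zeta^2$, and take expectations. This yields
$$\mathbb E\big[\zeta^2\|\Phi(t)\|^2+|y(t)|^2\big]\le\frac{2C'}{|\mathcal E|}\int_{\mathcal E}q_{\lfloor t/\Delta\rfloor}(\Delta)\,d\Delta+2C'\int_{t-1}^td^2 .$$
Both terms tend to zero. ∎

**Theorem 3.** Let $n\ge3$. For the class $\mathcal D(a)$, each of (P1)–(P4) is equivalent to Condition 3.

*Proof.* Suppose that Condition 3 holds, and fix a step. If either (1) or (2) is stable, then the deterministic sequence $m_k$ is bounded. By (3), Lemma 2 and (8), the other is stable too.

Suppose that Condition 3 fails, and fix either choice of $\Pi$. We take $D=0$ and define $A$ in consecutive stages. If stage $j$ starts at time $T$, take a block from the last assertion of Lemma 5 with
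$$\mathcal E_j=[1/(j+1),1),\qquad L_j=je^{S(T)}.$$
After the block, stretch by $3/\varepsilon$ and then shrink by $12$.

Fix a step. It belongs to $\mathcal E_j$ for all large $j$. By (9), the transition matrix of $\Pi$ from the start of such a stage has norm at most $6$ during the stage and at most $1/2$ at its end. Hence $\Pi\to0$.

The corresponding transition matrix of $\Pi'$ reaches norm at least $3L_j/C$. At the start of the stage, $\|\Pi'^{-1}\|\le e^{C/(1-\Delta)}e^{S(T)}$. Hence $\|\Pi'\|$ reaches a positive multiple of $j$, where the multiple depends on $\Delta$ but not on $j$.

The choice $\Pi=\Phi$ disproves (P2), and the choice $\Pi=\Psi$ disproves (P4). So all four properties fail. ∎

The obstruction in Theorem 1 applies to every method that sees the drift only through its integrals over the grid intervals.

**Corollary 1.** Let $n\ge2$, let Condition 1 fail, and fix a step. There are two equations in $\mathcal R(a)$ on the same filtered space, with $D=0$ and identical sequences $(\widetilde A_k)$, of which exactly one is stable.

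*Proof.* Take the counterexample to (P3) in Theorem 1. Its stretches are along $\mathbf e_2$, so all its $\widetilde A_k$ are diagonal. The diagonal part of $A$ therefore has the same $\widetilde A_k$, and its norm is at most $a$. The fundamental matrix of this diagonal drift at $t_k$ has diagonal entries
$$\exp\Big(\sum_{l<k}(\widetilde A_l)_{ii}\Big)\le e^{C/(1-\Delta)}(\Psi_k)_{ii}.$$
So the diagonal equation is stable, while the original one is not. ∎

**Remark 1.** When Condition 1 fails, no criterion stated only in terms of $(\widetilde A_k)$ and the filtration can be both necessary and sufficient for stability. The excitation inequality in Condition 1(i) of [1] is of this form. The theorems of [1] assume that inequality and are not contradicted here.

## IV. Asymptotic Convergence of the Algorithm and of Its Discretization

The estimation error of the algorithm in [1] satisfies

$$de=-B(t)e\,dt+\beta(t)\Sigma_0\,dw,\qquad B(t)=\alpha(t)\mathcal H^\top(t)\mathcal H(t)+\beta(t)\,\mathcal L\otimes I.\tag{10}$$

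Here $\mathcal H$ is the block diagonal measurement matrix, $\mathcal L$ is the Laplacian of a fixed digraph, $\Sigma_0$ is constant, and $\alpha,\beta\ge0$ are deterministic gains. This structure excludes the counterexamples above, even when $\alpha$ does not decay.

**Theorem 4.** Let the digraph be balanced with nonnegative weights. Let $\mathcal H$ be independent of $w$, with $\|\mathcal H(t)\|\le\rho_0$. Suppose that $\int_0^\infty\beta^2<\infty$ and
$$\delta:=\Delta\sup_t\big(\rho_0^2\alpha(t)+\|\mathcal L\|\beta(t)\big)<1.$$
Then (10) is stable if and only if its DTNAS with step $\Delta$ is stable.

*Proof.* Balance gives $x^\top\mathcal Lx=\frac12\sum a_{ij}(x_i-x_j)^2$, where $a_{ij}$ are the weights. So the kernel of $\mathcal L+\mathcal L^\top$ lies in the kernels of $\mathcal L$ and $\mathcal L^\top$. Hence, with $q_t(x)=x^\top B(t)x\ge0$, there is $K\ge1$ depending only on the graph such that
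$$|z^\top B(t)x|\le K\sqrt{q_t(z)q_t(x)}.\tag{11}$$

Put $\widetilde B_k=\int_kB$ and $Q_k(x)=x^\top\widetilde B_kx\le\delta|x|^2$. Treating the two terms of $B$ separately gives
$$|\widetilde B_kx|\le\Big(\sqrt\delta+K\big(\|\mathcal L\|\textstyle\int_k\beta\big)^{1/2}\Big)\sqrt{Q_k(x)}.$$
Since $\int_k\beta\to0$, there is a nonrandom $k_0$ such that $|\widetilde B_kx|^2\le Q_k(x)$ for $k\ge k_0$.

Fix a path of $\mathcal H$. Let $x(t)$ and $X_k$ solve the two homogeneous systems, and put $x_k=x(t_k)$ and $\pi_k=\int_kq_t(x(t))\,dt$. For $k\ge k_0$,
$$|x_{k+1}|^2=|x_k|^2-2\pi_k,\qquad |X_{k+1}|^2\le|X_k|^2-Q_k(X_k).\tag{12}$$
By (11), $|x(t)-x_k|\le K\sqrt{\pi_k}$ on $[t_k,t_{k+1}]$. Therefore $Q_k(x_k)\le(1+K)^2\pi_k$. Also $Q_k(X_{k+1})\le4Q_k(X_k)$. Using (11) again,
$$|x_{k+1}^\top X_{k+1}-x_k^\top X_k|=\Big|\int_kX_{k+1}^\top Bx\,dt+x_k^\top\widetilde B_kX_k\Big|\le K'\sqrt{\pi_kQ_k(X_k)},$$
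where $K'=K(K+3)$.

If the two solutions equal $z$ at an index $m\ge k_0$, then summation and (12) give, for $k\ge m$,
$$x_k^\top X_k\ge|z|^2-K'\big(|z|^2-\lim_l|x_l|^2\big)^{1/2}\big(|z|^2-\lim_l|X_l|^2\big)^{1/2}.$$
Suppose that one system has a solution whose norm has a positive limit. Take for $z$ its value at a large index $m$. The right side is then positive, so the solution of the other system through $z$ does not tend to zero. All transition matrices are invertible. Thus $\Phi(t)\to0$ if and only if $\Psi_k\to0$, path by path.

It remains to include the noise. By (12), $\|\Phi\|$ and $\|\Psi\|$ are eventually nonincreasing. So stability of either system forces its propagator to tend to zero almost surely. Conversely, the transition matrices of both systems have a nonrandom uniform bound. If a propagator tends to zero almost surely, so does its transition matrix from every fixed time. The Itô isometry conditional on $\mathcal H$, the bound $\int\beta^2<\infty$ and dominated convergence then give (4). ∎

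## V. An Example

Let $n\ge3$ and $a(t)=\kappa/(1+t)$, so that $e^{S(t)}=(1+t)^\kappa$. Theorems 1–3 give the following classification.

| Range of $\kappa$ | Random drift, (P1)–(P3) | Random drift, (P4) | Deterministic drift, (P1)–(P4) |
|---|---|---|---|
| $0<\kappa<1/2$ | hold | holds | hold |
| $\kappa=1/2$ | fail | holds | hold |
| $1/2<\kappa<1$ | fail | fails | hold |
| $\kappa\ge1$ | fail | fails | fail |

The counterexamples for $\kappa=1$ satisfy hypothesis (a.1) of Theorem 2 in [1] for every exponent allowed there. Hence its excitation hypothesis (a.2) cannot be replaced by stability of the DTNAS, even at all steps.

On a finer scale, let $a(t)=\frac1{2t}\big(1-\frac\gamma{\ln t}\big)$ for large $t$. Then $e^{2S(t)}$ has the order of $t(\ln t)^{-\gamma}$. For random drifts, (P1)–(P3) hold exactly when $\gamma>1/2$, and (P4) holds exactly when $\gamma\ge0$. The perturbation condition $\int a^2e^{2S}<\infty$ would require $\gamma>1$.

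## VI. Conclusions

For nonincreasing square integrable bounds on the drift, we have determined when the numerical approximation method of [1] decides mean square stability without an excitation condition. The answer depends on whether the drift is random. For random drifts it also depends on whether one step or all steps are tested. For the estimator on a balanced digraph, under the hypotheses of Theorem 4, the method loses nothing.

The sufficiency proofs work in every dimension. We have not decided whether Conditions 2 and 3 are necessary in dimension two. Nonmonotone bounds and multiplicative noises are also left open.

## Appendix A: Supplementary Lemmas and Proofs

**Proof of Lemma 1.** Since $\|A\|\le a$, every vector $z$ satisfies
$$|(aI\pm A)z|^2\le2a\,z^\top(aI\pm A)z,$$
and the same holds for $A^\top$. Each row $\lambda^\top$ of $\Lambda$ satisfies $\dot\lambda=-A^\top\lambda$. Hence
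$$\frac{e^{-2S}}a|(aI+A^\top)\lambda|^2\le-\frac d{dt}\big(e^{-2S}|\lambda|^2\big).$$
Integrating and summing over the rows proves the first bound. In the same way, Itô's formula gives
$$\frac{e^{-2S}}a|(A-aI)\Xi|_A^2\le-\frac d{dt}\big(e^{-2S}|\Xi|_A^2\big)+n\,d(t)^2,$$
which proves the second. ∎

Lemmas 2 and 3 need the following description of the local error. Put $u_k=\int_k\|U\|$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$u_k^2\le Cs_ke^{2S_k}\epsilon_k,\qquad\text{where }\sum_k\epsilon_k\le n.\tag{A.1}$$

**Lemma A.1.** Under Assumption 1 and Condition 3,
$$Z_{k+1}=Z_k+R_k\Psi_k,\qquad W_{k+1}=W_k+R_kY_k+\eta_k.\tag{A.2}$$
Given $A$, the $\eta_k$ are martingale differences with $\sum|\eta_k|_A^2\le C$. Moreover,
$$R_k=-\iint_{t_k<t<r<t_{k+1}}\Lambda(r)A(r)A(t)\,dr\,dt=r_k\Lambda_k+O(s_ku_k),\tag{A.3}$$
where $r_k$ is a scalar of size $O(s_k^2)$.

*Proof.* We have $\dot\Lambda=-\Lambda A$ and $\Lambda(t)y(t)=\int_0^t\Lambda D\,dw$. So (A.2) holds with
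$$R_k=\Lambda_{k+1}(I+\widetilde A_k)-\Lambda_k=\int_k(\Lambda_{k+1}-\Lambda(t))A(t)\,dt,\qquad \eta_k=\int_k(\Lambda_{k+1}-\Lambda)D\,dw.$$
This gives the first formula in (A.3). Also $|\eta_k|_A^2\le Cs_k^2e^{2S_k}\int_kd^2$, which is summable because $ae^S$ is bounded.

Since $\dot\Lambda=a\Lambda-U$, we have $\Lambda(r)=e^{S(r)-S(t)}\Lambda(t)+O(u_k)$ for $t_k\le t\le r\le t_{k+1}$. Thus
$$R_k=\int_k\big(e^{S_{k+1}-S(t)}-1\big)\Lambda(t)A(t)\,dt+O(s_ku_k).$$
Substituting $\Lambda(t)A(t)=U(t)-a(t)e^{S(t)-S_k}\Lambda_k+O(a(t)u_k)$ gives the second formula. ∎

**Proof of Lemma 2.** Since $\Psi_k=\Phi_kZ_k$ and $Y_k=y_k+\Phi_kW_k$,
$$\|\Psi_k\|\le m_k(1+\|Z_k\|),\qquad |Y_k|_A\le m_k(1+|W_k|_A).$$
Put $z_k=1+\|Z_k\|+|W_k|_A$. Lemma A.1 gives
$$z_k\le C+C\sum_{l<k}s_l^2|\Lambda_ly_l|_A+C\sum_{l<k}(s_l^2+s_lu_lm_l)z_l .$$
By (A.1), $\sum s_lu_lm_l\le C\sqrt M$. By (5),
$$\Big(\sum_ls_l^2|\Lambda_ly_l|_A\Big)^2\le n\Big(\sum_ls_l^3e^{2S_l}\Big)\Big(\sum_ls_le^{-2S_l}\int_0^{t_l}e^{2S}d^2\Big).$$
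The first factor is bounded by (3). The second is at most $C\int d^2$, because $\sum_{t_l\ge t}s_le^{-2S_l}\le Ce^{-2S(t)}$. The discrete Gronwall inequality completes the proof. ∎

**Proof of Lemma 3.** If $S(\infty)<\infty$, Lemma 2 applies and we take $\Gamma=0$. So assume $S(\infty)=\infty$. Condition 2 gives $s_ke^{2S_k}\le C$, and hence $\sum s_k^2e^{S_k}\le C\sum s_ke^{-S_k}\le C$.

*The leading term.* Let $\Xi$ be $y$ or a column of $\Phi$. Put $\Xi_k=\Xi(t_k)$ and $V=(A-aI)\Xi$. In (A.3), use the identity
$$\begin{aligned}A(r)A(t)={}&(A(r)+a(r)I)(A(t)-a(t)I)+a(t)(A(r)+a(r)I)\\&-a(r)(A(t)+a(t)I)+a(r)a(t)I.\end{aligned}$$
On $[t_k,t_{k+1}]$, the matrix $\Lambda$ varies by $O(s_ke^{S_k})$, and $\Xi$ varies by $O(1)$ in $|\cdot|_A$ by (6). Also $|\Xi_k|_A$ and $|\Lambda_k\Xi_k|_A$ are $O(e^{S_k})$ by (5). Therefore
$$-R_k\Xi_k=\iint_{t_k<t<r<t_{k+1}}U(r)V(t)\,dr\,dt+\int_k\big(2S(t)-S_k-S_{k+1}\big)U\Xi\,dt+O(s_k^2e^{S_k}).$$
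The first term has norm at most $u_k\int_k|V|_A$. Both factors are square summable, by Lemma 1 and $s_ke^{2S_k}\le C$.

In the second term, $|U\Xi|_A\le Cae^{2S}\le C$. With $\chi(\tau)=2\{\tau\}-1$, we have
$$2S(t)-S_k-S_{k+1}=\Delta\,a(t)\chi(t/\Delta)+O\big(a(t_k)-a(t_{k+1})\big),$$
and the errors telescope. Thus
$$R_k\Xi_k=-\Delta\int_k\chi(t/\Delta)F(t)\,dt+\varrho_k,\qquad \sum_k|\varrho_k|_A\le C,\tag{A.4}$$
where $F=aU\Xi$ does not depend on $\Delta$. By Lemma 1 and Condition 2,
$$|F|_A\le Ca,\qquad \int_0^\infty\frac{|F|_A^2}a\le C\int_0^\infty ae^{2S}\|U\|^2\le C.\tag{A.5}$$

*Averaging over the step.* Let $I_j=\{t:j\le S(t)<j+1\}$. The indices $k$ with $t_k\in I_j$ form the $j$th *group*. Summing over the $n+1$ choices of $\Xi$, define
$$f_j=\sum_\Xi\sum_{t_k\in I_j}|R_k\Xi_k|_A,\qquad \gamma_j=\sum_\Xi\Big|\sum_{t_k\in I_j}R_k\Xi_k\Big|_A,\qquad \Gamma=\sum_j\gamma_j.$$
Over the grid intervals of one group, $S$ increases by at most $2$. So (A.4), (A.5) and the Cauchy–Schwarz inequality give $\sum f_j^2\le C$.

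The union of these grid intervals differs from $I_j$ by a set of measure at most $2$, on which $a\le Ce^{-2j}$. Hence
$$\Gamma\le C+\sum_\Xi\sum_j\Big|\int_{I_j}\chi(t/\Delta)F\,dt\Big|_A .$$

The series $\chi(\tau)=-\frac2\pi\sum_{q\ge1}q^{-1}\sin2\pi q\tau$ converges boundedly almost everywhere. By Plancherel's theorem, the function $\nu\mapsto\int_{I_j}F(t)\sin(2\pi q\nu t)\,dt$ has $L^2$ norm at most $q^{-1/2}\|F\|_{L^2(I_j)}$. Substitute $\nu=1/\Delta\ge1$, and use $\sum q^{-3/2}<\infty$. We obtain
$$\int_0^1\Big|\int_{I_j}\chi(t/\Delta)F\,dt\Big|_A^2\,d\Delta\le C\int_{I_j}|F|_A^2\le C\int_{I_j}a^2\le Ce^{-2j}.$$
Taking square roots and summing over $j$ gives $\int_0^1\Gamma\le C$.

*The products.* Put $E_k=R_k\Phi_k$ and $b_k=R_ky_k$. Then (A.2) reads
$$Z_{k+1}=(I+E_k)Z_k,\qquad W_{k+1}=(I+E_k)W_k+b_k+\eta_k.$$
The product of the factors $I+E_k$ over group $j$ is $I+\sum E_k+O(f_j^2)$. Its norm is therefore at most $e^{\gamma_j+Cf_j^2}$. A product over part of a group has norm at most $e^{f_j}\le C$. So every product of consecutive factors, including $Z_k$, has norm at most $Ce^\Gamma$.

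The inputs $b_k$ of a complete group, propagated to the end of that group, have a sum of norm at most $\gamma_j+Cf_j^2$. Those of the last, incomplete group contribute at most $C$. By orthogonality, the $\eta_k$ contribute at most $Ce^\Gamma$. Hence $|W_k|_A\le Ce^\Gamma(1+\Gamma)\le Ce^{2\Gamma}$. ∎

**Proof of Lemma 4.** Put $g_k=s_ke^{2S_k}$. Since $s_k\ge\Delta a(t)$ for $t\ge t_{k+1}$, the failure of Condition 1 gives $\sum s_kg_k^2=\infty$. Since $s_k$ is nonincreasing,
$$\sum_{i<k}s_ig_i^2\ge s_k^2e^{-4}\int_0^{S_k}e^{4u}\,du,\qquad\text{so}\qquad g_k^2\le1+4e^4\sum_{i<k}s_ig_i^2 .$$
Let $k_0=\lceil1/\Delta\rceil$, take $k_1$ large, and put
$$\mathcal N^2=\sum_{k_0\le k<k_1}s_kg_k^2,\qquad \vartheta_k=\frac{g_k}{40\mathcal N},\qquad c_k=\sqrt{1-\vartheta_k^2}.$$
Below, all indices lie in $[k_0,k_1)$. For large $k_1$ we have $\vartheta_k\le1/2$, and in any case $\sum\vartheta_k^2s_k\le1$.

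Split $[t_k,t_{k+1}]$ into two parts, on each of which $S$ increases by $s_k/2$. Use $A=aG_-$ on the first part and $A=aG_+$ on the second, where
$$G_\pm=\begin{pmatrix}c_k&\pm\vartheta_k\\ \pm\vartheta_k&-c_k\end{pmatrix}.$$
Put $A=0$ elsewhere. The $G_\pm$ are reflections, so $\|A\|\le a$. Moreover, $\widetilde A_k=c_ks_k\operatorname{diag}(1,-1)$.

Dropping the index $k$, the true transition matrix over this interval is
$$e^{sG_+/2}e^{sG_-/2}=\begin{pmatrix}p_+&-h\\ h&p_-\end{pmatrix},\qquad h=2c\vartheta\sinh^2\frac s2,\qquad p_\pm=1+2c^2\sinh^2\frac s2\pm c\sinh s.$$
For $s<1$ and $\vartheta\le1/2$,
$$p_+-p_-\ge2h,\qquad p_+-h\ge1+cs,\qquad p_-\ge1-cs>0,\qquad h\ge\vartheta s^2/3.$$
The third inequality uses $\sinh s-s\le s^2/5$. It follows that the cone $0\le x_2\le x_1$ is invariant, and that inside it $x_1$ grows by at least the factor $1+cs$.

Apply this to the first column of $\Phi$. Use $(1+u)/(1-u)\ge e^{2u}$, $c_i\ge1-\vartheta_i^2$ and $S_{k_0}\le2$. We get
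$$\frac{(\Phi_\infty)_{21}}{(\Psi_\infty)_{22}}\ge\sum_kh_k\prod_{i<k}\frac{1+c_is_i}{1-c_is_i}\ge\frac{e^{-6}}3\sum_k\vartheta_ks_kg_k=\frac{e^{-6}\mathcal N}{120}.$$
Since $\Psi_\infty$ is diagonal and $\mathcal N\to\infty$ with $k_1$, this proves (i).

The same ratio is an entry of $Z_\infty^{-1}=\Psi_\infty^{-1}\Phi_\infty$. In dimension two, $\|Z_\infty\|=\det Z_\infty\,\|Z_\infty^{-1}\|$, and $\det Z_\infty\ge e^{-C/(1-\Delta)}$. So for large $k_1$ there is a unit vector $z$ with $|z^\top Z_\infty|>L$. Taking $v^\top$ proportional to $z^\top\Phi_\infty^{-1}$ gives $|v^\top\Psi_\infty|>L|v^\top\Phi_\infty|$. For this fixed block, $\Psi_\infty$ is continuous in the step. This proves (ii). ∎

**Proof of Lemma 5.** The function $a(\lfloor t\rfloor+1)$ lies between $a(t+1)$ and $a(t)$. It therefore inherits the failure of Condition 2 or 3, and we may assume that $a$ is constant on each $[i,i+1)$. Put $\iota=0$ if Condition 3 fails, and $\iota=1$ otherwise.

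*Choice of parameters.* Fix an integer $T_0\ge T$ with $a(T_0)\le1/2$, and a large $\omega\in2\pi\mathbb N$. We choose integers $T_2>T_1>T_0+1$ and a function $\vartheta:[T_1,T_2)\to(0,1/2]$ that is constant on unit intervals. Put
$$\tau=S(T_1-1)-S(T_0),\qquad r=e^{(1+\iota)\tau},\qquad \mathcal K=\int_{T_1}^{T_2}\vartheta a^2e^{S(t)-S(T_1)}\,dt.$$
We require
$$\int_{T_1}^{T_2}\vartheta^2a\le1,\qquad \vartheta(t')\le e\,\vartheta(t)\ \ (t\le t'\le t+1),\qquad r\ge\omega,\qquad r\mathcal K\ge\omega^2.\tag{A.6}$$

If $\iota=1$, take $T_2$ with $a(T_2)e^{2S(T_2)}$ large. Let $T_1$ be the largest integer with $S(T_2)-S(T_1)\ge1$, and let $\vartheta=1/2$. Then $\mathcal K\ge a(T_2)/2$ and $\tau\ge S(T_2)-3-S(T_0)$, so (A.6) holds.

If $\iota=0$, first take $T_1$ with $r\ge\omega$. Put
$$g=ae^S,\qquad \mathcal N^2=\int_{T_1}^{T_2}ag^2,\qquad \vartheta(t)=\frac{g(\lfloor t\rfloor)}{4\mathcal N}.$$
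As $T_2\to\infty$ we have $\mathcal N\to\infty$, and (7) eventually gives $\vartheta\le1/2$. Since $g(\lfloor t\rfloor)\le g(t)\le e\,g(\lfloor t\rfloor)$, we have $\int\vartheta^2a\le1$ and $\mathcal K\ge e^{-S(T_1)}\mathcal N/(4e)$. So (A.6) holds for large $T_2$.

*The block.* On $[T_0,T_1-1]$ use $A=a\operatorname{diag}(\iota,-1,-1)$. On $[T_1,T_2)$ use
$$A=a\begin{pmatrix}0&0&0\\ \cos\omega t&0&0\\ 0&\vartheta\sin\omega t&-c\end{pmatrix},\qquad c=\sqrt{1-\vartheta^2}.$$
Put $A=0$ elsewhere. The rows are orthogonal, so $\|A\|\le a$.

The true propagator of the first part is $\operatorname{diag}(e^{\iota\tau},e^{-\tau},e^{-\tau})$. The numerical one is diagonal, with entries between $1/C$ and $1$ times these.

In the second part, the entries $A_{21}$ and $A_{32}$ have the primitives
$$Q_1=\frac{a\sin\omega t}\omega,\qquad Q_2=\frac{\vartheta a(1-\cos\omega t)}\omega,$$
extended by zero outside $[T_1,T_2)$. Hence the true and numerical propagators of this part both have first rows $\mathbf e_1^\top$ and $\mathbf e_2^\top$. Write their third rows as $\epsilon(\mu_1,\mu_2,1)$ and $\epsilon'(\mu_1',\mu_2',1)$, respectively. Here $0<\epsilon'\le\epsilon=\exp(-\int ca)$.

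By (A.6), $\int_{T_1}^tca\ge S(t)-S(T_1)-1$. Therefore
$$\mu_1=\frac1\omega\int_{T_1}^{T_2}\vartheta a^2\sin^2(\omega t)\exp\Big(\int_{T_1}^tca\Big)dt\ge\frac{\mathcal K}{C\omega}.$$

For the recursion, set $c=0$ outside $[T_1,T_2)$ and put $\varpi_k=\prod_{i\le k}(1-\int_ica)^{-1}$. Solving the triangular recursion, and summing by parts for $\mu_2'$, gives
$$\mu_1'=\sum_k\varpi_k\big(Q_2(t_{k+1})-Q_2(t_k)\big)Q_1(t_k),\qquad \mu_2'=-\sum_k(\varpi_k-\varpi_{k-1})Q_2(t_k).$$
Only indices with $t_k\in[T_1,T_2)$ contribute. For them,
$$\varpi_k\le Ce^{S_k-S(T_1)},\qquad 0\le\varpi_k-\varpi_{k-1}\le a(t_k)\varpi_k,\qquad |Q_2(t_k)|+|Q_2(t_{k+1})|\le\frac{C\vartheta(t_k)a(t_k)}\omega.$$
A unit interval contains at most $2/\delta$ grid points. Thus, uniformly in $\Delta\in[\delta,1)$,
$$|\mu_1'|\le\frac{C\mathcal K}{\delta\omega^2},\qquad |\mu_2'|\le\frac{C\mathcal K}{\delta\omega}.$$

*The two ratios.* Compose the two parts and use the last two inequalities of (A.6). This gives
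$$|\mathbf e_3^\top\Psi_\infty|\le\epsilon e^{-\tau}\big(r|\mu_1'|+|\mu_2'|+1\big)\le\frac C{\delta\omega}(\Phi_\infty)_{31},\qquad \frac{(\Phi_\infty)_{31}}{(\Phi_\infty)_{33}}=r\mu_1\ge\frac\omega C.$$
For large $\omega$, the block therefore favors $\Psi$ with ratio $L$, with $v=\mathbf e_3$.

Both final propagators are lower triangular with zero $(2,1)$ entry. Hence
$$(Z_\infty)_{31}=\frac{(\Psi_\infty)_{31}-(\Phi_\infty)_{31}(\Psi_\infty)_{11}/(\Phi_\infty)_{11}}{(\Phi_\infty)_{33}}.$$
Since $(\Psi_\infty)_{11}/(\Phi_\infty)_{11}\ge1/C$, this entry has modulus at least $\omega/C$ for large $\omega$. So the block also favors $\Phi$ with ratio $L$, with $v^\top$ proportional to $\mathbf e_3^\top\Phi_\infty^{-1}$.

Finally, let $\iota=0$. The first part is a contraction. In the second part, a true or numerical solution starting in the unit ball has $|x_1|\le1$ and $|x_2|\le1+|Q_1|\le2$. It also has $|x_3|\le2$, because $|A_{32}|\le-A_{33}$. So both propagators have norm at most $3$. ∎

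**Proof of Lemma 6.** Let $M_j\ge1$ bound both propagators of $A_j$ at all times and steps. For instance, take the value of $e^S$ at the end of its support. Let $\varepsilon_j$ be as in (9).

Define the $j$th *branch* as follows. Run $A_j$ and wait. Within a bounded time interval $\mathcal T_j$, stretch by $2^jM_j/\varepsilon_j$ and then shrink by $2^{j+1}$, including the pauses. After $\mathcal T_j$, use $A=-aI$ forever. Since $S(\infty)=\infty$, the intervals $\mathcal T_j$ can be chosen disjoint and increasing to infinity. Branch $0$ uses $A=0$ before time $1$ and $A=-aI$ afterwards.

Choose branch $j\ge1$ with probability
$$p_j=\frac{4^{-j}}{L_jM_j^2},$$
and branch $0$ with the remaining probability, independently of $w$. Use the augmented filtration generated by $w$ and, from time $1$ on, by this choice. Then $A$ is progressively measurable and $\mathcal F(0)$ is trivial.

On every branch, both propagators tend to zero at every step. On branch $j$, for $\Delta\in\mathcal E_j$, (9) gives
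$$p_j\|\Pi\|^2\le4^{-j}\ \text{ outside }\mathcal T_j,\qquad p_j\|\Pi\|^2\le4/L_j\ \text{ inside }\mathcal T_j.$$
If $\Pi=\Phi$, these bounds do not involve the step. If $\Pi=\Psi$, finitely many exceptional branches do not affect the limit. The total contribution of the branches outside their intervals tends to zero by dominated convergence. At any time, at most one branch is inside its interval, and $4/L_j\to0$. Hence $\mathbb E\|\Pi\|^2\to0$.

After the stretch on branch $j$, (9) gives
$$\mathbb E\|\Pi'\|^2\ge p_j\big(2^jL_jM_j/C\big)^2=L_j/C^2\qquad\text{for }\Delta\in\mathcal E_j.$$
This proves the second assertion. ∎
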